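# Sample size thresholds for averaged nearest-neighbour local likelihood in index models with high-dimensional Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

The direction of a single-index model can be estimated by averaging the slopes of local fits. For microarray data, Lambert-Lacroix and Peyre proposed ridge-penalized local logistic fits, but their theory keeps the dimension $p$ fixed. We analyse this estimator, with $k$-nearest-neighbour weights, when $p\to\infty$ and the sample size $n$ is at most polynomial in $p$. The covariate is a low-dimensional sub-Gaussian signal, correlated with a binary response, plus isotropic Gaussian noise of total variance $r$. We assume $\sqrt p\log^2p\le r\le p$ and $\log^3p\le k\le\min(r/\log^3p,\,n/8)$.

Each local slope is then almost orthogonal to the signal. Yet if the rows are scaled to unit norm, the average has squared relative noise of order $r/n$ for every penalty, with the same constant as the difference of the class means. Without this scaling, $n$ is replaced by $\sqrt{nk}$, and this is sharp up to a logarithm when $nk\le p^2/\log^4p$. For a standard Gaussian design, the required sample size is therefore $p$ in the first case and, up to logarithms, $p^2/k$ in the second. In both cases the signal component aligns with $\mathrm{Cov}(X,Y)$, which for other designs need not be the index.

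**Keywords:** Average derivative; Dimension reduction; Hubness; Local likelihood; Ridge penalty; Single-index models.

## 1 Introduction

When a regression function depends on one linear combination of the covariates, all its gradients are parallel. Estimating and combining them gives the average derivative method [6], its structure-adaptive version [7], and the outer product of gradients method [19].

Lambert-Lacroix and Peyre [10] adapted this idea to the classification of microarrays. Their procedure, GSIM, maximizes a local logistic likelihood around each observation and averages the gradients. With many genes the local samples are separable, so they add a ridge penalty. They prove consistency for the unpenalized estimator in fixed dimension, and support the high-dimensional procedure by experiments.

The usual analysis cannot fill this gap. It first shows that the local gradients are accurate, which takes a sample size exponential in $p$. See the survey [3], and [1] for nearest-neighbour fits. For data on a manifold, the intrinsic dimension replaces $p$ [14]. The smoothed gradient methods of [9, 20] avoid small neighbourhoods by using knowledge of the design distribution. To our knowledge, no earlier result determines what an average of local likelihood slopes does when every fit has far fewer points than dimensions.

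We answer this question for nearest-neighbour weights and isotropic Gaussian noise, under Conditions 1–4 below. For a single-index model with standard Gaussian design and nonzero average derivative, the results are as follows.

| Estimator | Squared tangent of the angle to the index | Sample size needed |
|---|---|---|
| One local fit | $p/k$ | inconsistent |
| Average, raw rows | $p/\sqrt{nk}$ | $p^2/k$, up to logarithms |
| Average, rows of unit norm | $p/n$ | $p$ |

The rate in the second line is an upper bound, matched up to a logarithm when $nk\le p^2/\log^4p$. Thus the averaged estimator does not need exponentially many observations, and with standardized rows it attains the minimax rate. Standardization matters although the row norms differ by only a relative amount of about $p^{-1/2}$.

Several earlier ideas enter the proofs.

- Consistency of global fits under an unknown link goes back to [2, 12].
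- Linear classifiers give almost equal weight to the points of a class in high dimension [5, 8]. We need this for points selected as neighbours, and prove it by a leave-one-out argument in the style of [4].
- Averages of fits on small random subsamples behave like strongly penalized global fits [11]. Our subsamples depend on the data.
- Points near the centre of a high-dimensional sample become *hubs*, that is, neighbours of very many others [16, 17]. This causes the loss for raw rows.

The main new tool is a variance bound for averages of local statistics (Lemma 3). It extends the variance drop inequality [13] to data-dependent neighbourhoods with unequal coverage, and it requires no stability of the local fit.

Section 2 describes the model. Section 3 gives the estimator and the two theorems. Section 4 applies them to the case $p\gg n$ and to clustered designs, and discusses their limits. All remaining proofs are in Section 5.

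## 2 Model and Notations

### 2.1 Notations

Limits are taken as $p\to\infty$. Everything except a constant $K$ may depend on $p$. The letters $c$ and $C$ denote positive constants depending only on $K$, and $a\asymp b$ means $cb\le a\le Cb$. We write $L=\log p$ and $S(t)=1/(1+e^{-t})$. The standard normal density and upper tail are $\varphi$ and $\bar\Phi$.

### 2.2 Index models with high-dimensional noise

Let $E$ be an unknown subspace of $\mathbb R^p$, and let $\Pi$ and $\Pi^\perp$ be the projections on $E$ and $E^\perp$. We observe $n$ independent copies of $(X,Y)$, where $Y\in\{0,1\}$ and

$$X=T+W,\qquad T\in E,\qquad W\sim\mathcal N(0,\sigma^2\Pi^\perp)\ \text{ independent of }(T,Y).$$

The law of $(T,Y)$ is unspecified. Put

$$d=\dim E^\perp,\qquad r=d\sigma^2,\qquad \pi=P(Y=1),\qquad \gamma=\mathrm{Cov}(X,Y)\in E.$$

The signal $T$ has unit scale, so $r$ is the effective dimension of the noise.

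When $E=\mathbb R\beta$ for a unit vector $\beta$, this is a generalized linear single-index model with arbitrary link. If moreover $\sigma=1$ and $\beta^TT\sim\mathcal N(0,1)$, the design is standard Gaussian. For a smooth link, Stein's identity then shows that $\gamma$ is the average derivative targeted in [10]. Small values of $\sigma$ describe a signal that is stronger than the noise in any one direction.

## 3 Estimation method

### 3.1 The algorithm

We study Step A of GSIM with local linear fits, a Euclidean ridge penalty $\lambda>0$ and nearest-neighbour weights.

**Algorithm 1.** *For each $j$, let $N_j$ consist of $j$ and the indices of the $k$ nearest neighbours of $X_j$. Let $(\hat a_j,\hat b_j)$ maximize*

$$\sum_{i\in N_j}\big\{Y_i\eta_i-\log(1+e^{\eta_i})\big\}-\frac\lambda2\|b\|^2,\qquad \eta_i=a+b^T(X_i-X_j).$$

*Return*

$$\hat\beta=\frac1n\sum_{j=1}^nS'(\hat a_j)\,\hat b_j .$$

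A neighbourhood containing only one class contributes zero. We speak of *raw rows* when the algorithm is applied to the $X_i$, and of *standardized rows* when it is applied to the $X_i/\|X_i\|$.

**Conditions**

1. $\dim E\le K$, and $P(\|T\|>t)\le Ke^{-t^2/K}$ for all $t>0$.
2. $1/K\le\pi\le1-1/K$ and $\|\gamma\|\ge1/K$.
3. $\sigma\le1$ and $r\ge\sqrt p\,L^2$.
4. $n\le p^K$ and $L^3\le k\le\min(r/L^3,\ n/8)$.

The link need not be smooth or monotone. Condition 3 says that noise dominates the fluctuations of the distances. It holds for large $p$ when $\sigma=1$. Condition 4 makes the local samples separable, which is the situation the penalty was introduced for.

Let $\vartheta$ be the angle between $\hat\beta$ and $E$, so that $\tan\vartheta=\|\Pi^\perp\hat\beta\|/\|\Pi\hat\beta\|$. For a single slope $\hat b_j$, Lemma 2 shows that the squared tangent has order $r/k\ge L^3$.

### 3.2 Standardized rows

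Let $\hat\beta_0=n^{-1}\sum_i(Y_i-\bar Y)X_i$. This is a multiple of the difference of the class means.

**Theorem 1.** *Assume Conditions 1–4 and use standardized rows. For any sequence of penalties $\lambda>0$, there are deterministic $c_n>0$ such that*

$$\|\Pi\hat\beta/c_n-\gamma\|=o_P(1),\qquad \|\Pi^\perp(\hat\beta/c_n-\hat\beta_0)\|=o_P\big(\sqrt{r/n}\big).$$

*Consequently*

$$\tan^2\vartheta=(1+o_P(1))\,\frac{\pi(1-\pi)}{\|\gamma\|^2}\,\frac rn .$$

For $r\le n$, no estimator improves on this order uniformly over the model. Indeed, take $E=\mathbb R\beta$, $\beta^TT\sim\mathcal N(0,1)$ and $P(Y=1\mid X)=S(\beta^TX)$. The Kullback–Leibler divergence between the laws with indices $\beta$ and $\beta'$ is at most

$$\frac{(1-\sigma^2)^2\{1-(\beta^T\beta')^2\}}{2\sigma^2}+\frac{\|\beta-\beta'\|^2}8\le\frac{\|\beta-\beta'\|^2}{\sigma^2}.$$

Fano's inequality, applied to $e^{cp}$ unit vectors at mutual distances of order $c\sqrt{r/n}$, gives the claim.

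### 3.3 Raw rows

**Theorem 2.** *Assume Conditions 1–4 and use raw rows. For any sequence of penalties $\lambda>0$, there are deterministic $c_n>0$ such that $\|\Pi\hat\beta/c_n-\gamma\|=o_P(1)$, and*

$$\tan^2\vartheta=O_P\Big(\frac r{\sqrt{nk}}\Big).$$

*If also $nk\le p^2/L^4$, then with probability tending to one,*

$$\tan^2\vartheta\ge\frac{c}{L^{3/4}}\,\frac r{\sqrt{nk}} .$$

Take $\sigma=1$ and $E=\mathbb R\beta$. With standardized rows, the direction is consistent if and only if $n/p\to\infty$. With raw rows, it is consistent if $nk/p^2\to\infty$, and it is asymptotically orthogonal to $\beta$ if $nk\le p^2/L^4$.

The exponent has a simple source. The squared distances from one random point to two fixed, typical centres have correlation about $1/3$, because both contain the squared norm of that point. Two balls of probability $q$ therefore share probability about $q^{3/2}$, instead of $q^2$.

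### 3.4 Comparison with least squares

Both theorems also hold for the plain average of ridge-penalized local least squares slopes. The only change in the proof is noted after Lemma 2. In the setting of Theorem 1, the first-order error is thus the same for likelihood and least squares, and it depends on neither $k$ nor $\lambda$.

## 4 Applications

### 4.1 Small n and large p case

Let $E=\mathbb R\beta$. For a new observation, the fitted score is

$$\hat\beta^TX=(\hat\beta^T\beta)\,\big(\beta^TX+\sigma\tan\vartheta\cdot Z\big),$$

where $Z$ is standard normal and independent of the sample and of $\beta^TX$. The index is therefore recovered, up to scale, when $\sigma\tan\vartheta\to0$.

Under Conditions 1–4, this happens for standardized rows exactly when $n\gg p\sigma^4$. For raw rows it happens when $\sqrt{nk}\gg p\sigma^4$, and fails when $\sqrt{nk}\le p\sigma^4/L^2$.

For example, take $p=n^A$ with any fixed $A\ge1$, $\sigma^4=n^{3/4}/p$ and $k=\lceil L^3\rceil$. The noise variance of the normalized score has order $n^{-1/4}$ with standardized rows. With raw rows it tends to infinity.

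### 4.2 Non-Gaussian signals

In fixed dimension, local fits estimate the average derivative without elliptical symmetry of the design. Here the limit is $\gamma$, so that advantage is lost.

For instance, let $\sigma=1$ and $\dim E=2$. Let $T_1$ be standard normal, let $T_2$ be an independent random sign, and put $Y=\mathbf 1\{T_1+T_2>0\}$. The design has identity covariance and the index is proportional to $(1,1)$. However,

$$\gamma=\big(\varphi(1),\ \tfrac12-\bar\Phi(1)\big)\approx(0.242,\ 0.341).$$

Algorithm 1 is thus inconsistent for the index throughout Condition 4. By continuity, this persists for a steep logistic link and a slightly smoothed $T_2$.

### 4.3 Clustered designs

Localization does help when the structure is large enough to appear in the distances, as with well-separated batches or tumour subtypes.

**Corollary 1.** *Let $n\le p^K$ observations form $M$ independent groups of equal size, with membership unknown to the algorithm. In group $g$, let $X=z_g+T+W$. The subspace $E=\mathbb R\beta$ and the noise level are common to all groups, while the law of $(T,Y)$ may vary. Suppose that each group satisfies Conditions 1–4 with sample size $n/M$ and has $\mathrm{Cov}(\beta^TT,Y)\ge1/K$. Suppose also that $\|z_g-z_h\|^2\ge rL/\sqrt p$ for $g\ne h$. Then, for raw rows and any $\lambda>0$,*

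$$\tan^2\vartheta=O_P\big(r/\sqrt{nkM}\big).$$

The centres may be confounded with the class proportions, so the global mean difference can be badly biased. When the groups have size of order $k$, the local estimator attains the rate $r/n$.

### 4.4 Discussion

Theorem 1 is in line with the two-class experiments in [10]. On standardized data, GSIM and diagonal linear discriminant analysis had error rates 0.155 and 0.144 for Colon, and 0.027 and 0.032 for Leukemia. That paper also found GSIM fairly insensitive to standardization. Its bandwidth was chosen by cross-validation and could be wide, so Theorem 2 need not apply to those experiments.

Our results do not cover Gaussian kernel weights, neighbourhoods larger than $r/L^3$, anisotropic noise or the multinomial fit. Nor do they address the question, raised in [10], of root-$n$ rates in fixed dimension for general designs.

## 5 Appendix

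Put

$$q=k/n,\qquad\delta=L^{-1/2},\qquad\nu=\sqrt{L/p},\qquad\varepsilon=L^{3/2}\sqrt p/r .$$

Conditions 3 and 4 give

$$\varepsilon\le\delta,\qquad L/r\le\nu,\qquad \nu\sqrt k\le1/L,\qquad kL\le r/L^2,\qquad k\nu\varepsilon\le1/L.\tag{1}$$

An event holds *with overwhelming probability* (w.o.p.) if its probability is at least $1-p^{-A}$ for a fixed $A$ that can be made as large as needed by enlarging the constants. We intersect polynomially many such events without comment.

Rescaling all covariates only rescales $\lambda$ and $\hat\beta$. We may therefore take the design points to be $s_iX_i$, with $s_i=1$ for raw rows and $s_i=\sqrt r/\|X_i\|$ for standardized rows.

Write $R=\|W\|$. Condition each observation on $\|T\|\le C_0\sqrt L$ and $|R^2-r|\le C_0r\nu$, with $C_0$ large. This changes the law of the sample by at most $1/p$ in total variation, and changes $\pi$ and $\gamma$ by $o(1)$. From now on $P$, $\pi$ and $\gamma$ refer to the conditioned law. Under it, $(T,Y)$, $R$ and the uniform direction $W/R$ are independent, and $s_i=1+O(\nu)$. We call $(T,Y,R)$ the *marks* of an observation.

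We use two standard facts about independent uniform unit vectors $U_i$ in dimension at least $p/2$ (see [18]).

- For a fixed vector $x$, $|U_i^Tx|\le C\nu\|x\|$ w.o.p.
- The Gram matrix of $m\le p$ such vectors is within $C\sqrt{m/p}$ of the identity in operator norm, with probability at least $1-2e^{-cm}$.

### 5.1 Proof of three lemmas

Fix an observation with covariate $t+w$, called the *anchor*. For any other observation write

$$W=R\big(\zeta\,w/\|w\|+\sqrt{1-\zeta^2}\,U\big).$$

The vector $U$ is uniform on the unit sphere of $E^\perp\cap w^\perp$. The marks, $\zeta$ and $U$ are independent. Put $H(\theta)=P(\zeta>\theta)$ and $V=(R^2-r)/(\sigma^2\sqrt{2d})$. Balls refer to the distance used by the algorithm.

**Lemma 1.** *Uniformly over anchors, and over balls $B$ centred at the anchor with $q/2\le P(B)\le2q$, the following hold.*

1. *$B=\{\zeta>\theta(T,R)\}$, and $H(\theta(T,R))=(1+O(\varepsilon))H(\theta^\circ(R))$ for a function $\theta^\circ$. For standardized rows, $\theta^\circ$ is constant.*
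2. *Under $P(\cdot\mid B)$, the vector $U$ is uniform and independent of the other variables. The law of $(T,Y)$ has density $1+O(\varepsilon)$ with respect to its law under $P$. The law of $\zeta$ given $(T,Y)$ is within $O(\varepsilon)$, in total variation, of a law not depending on $(T,Y)$.*
3. *For raw rows, $H(\theta(T,R))=(1+o(1))\bar\Phi(\tau+V/\sqrt2)$, where the number $\tau$ satisfies $\bar\Phi(\tau\sqrt{2/3})=(1+o(1))P(B)$.*

**Proof.** For a raw ball of radius $h$, take

$$\theta=\frac{\|T-t\|^2+R^2+\|w\|^2-h^2}{2R\|w\|},\qquad \theta^\circ=\frac{R^2+\|w\|^2-h^2}{2R\|w\|}.$$

For standardized rows, a ball is the set where the cosine with the anchor exceeds some $h\in[-1,1]$. Take

$$\theta=\frac{h\|X\|\|t+w\|-T^Tt}{R\|w\|},\qquad\theta^\circ=h.$$

In both cases $|\theta-\theta^\circ|\le CL/r$. Moreover $\theta$ varies by $O(\nu)$ over the support of the marks, since $h^2\le Cr$ in the raw case. Because $p^{-K}\le P(B)\le1/4$, we have $\inf\theta\le C\nu$ and $\sup\theta\ge0$. Hence $|\theta|\le C\nu$.

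The density of $\zeta$ is proportional to $(1-\zeta^2)^{(d-3)/2}$. Expanding its logarithm gives

$$H(\theta)=(1+O(L^2/p))\,\bar\Phi(\sqrt d\,\theta)\qquad(|\theta|\le C\nu).$$

On this range, the logarithmic derivative of $\bar\Phi$ is $O(\sqrt L)$. This proves item 1. It also shows that, for fixed $T$, the events $\{\zeta>\theta\}$ and $\{\zeta>\theta^\circ\}$ differ by a set of relative probability $O(\varepsilon)$. Item 2 follows, since $B$ does not involve $U$.

For item 3, put $\tau=\sqrt d\,(r+\|w\|^2-h^2)/(2r)$. Then

$$\sqrt d\,\theta^\circ=\tau+V/\sqrt2+O(L/\sqrt p).$$

By Stirling's formula, $V$ has density $(1+o(1))\varphi$ on its support. The normal mass outside that support is $o(q)$ when $C_0$ is large. Integrating over $V$ gives the equation for $\tau$. ∎

Let $v>0$ be the unique solution of

$$\lambda v+\pi(1-\pi)\lambda^2v^2(e^{rv}-1)=1.\tag{2}$$

The left side divided by $v$ is increasing. So if $\pi(1-\pi)$ changes by a factor in $[1/u,u]$, then $v$ changes by a factor in the same interval.

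Since $\lambda v<1$, the function $\kappa(y)=|y-\pi|(1-\lambda v|y-\pi|)$ takes values in $[K^{-2},1]$ on $\{0,1\}$. Define

$$F_j=\frac{S'(\hat a_j)\hat b_j}{\lambda v^2k}.$$

Write $Z_i=(X_i,Y_i)$, and let $C_z$ be the ball of probability $2q$ centred at an anchor $z$.

**Lemma 2.** *Uniformly in $\lambda>0$, the following hold w.o.p. for every $j$:*

$$F_j=\frac{\kappa(Y_j)}k\sum_{i\in N_j}\big(Y_i-\pi+O(\delta)\big)X_i,\qquad \|\Pi F_j-\kappa(Y_j)\gamma\|\le C\delta.\tag{3}$$

*Moreover, $C_{Z_j}$ contains between $k+1$ and $3k$ other observations. The vectors $W_i$ of these observations and of the anchor have a Gram matrix with spectrum in $[r/2,2r]$, and they satisfy $|F_j^TW_i|\le Cr/k$.*

**Proof.** Label the anchor $0$ and its neighbours $1,\dots,k$.

*Step 1: the local sample.* Let $B^*$ be the open ball reaching the $(k+1)$-th neighbour. Its probability is a uniform order statistic, so $P(B^*)=q(1+O(\delta))$ w.o.p. The count in $C_{Z_j}$ follows from Chernoff's inequality.

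Given the anchor, $B^*$ and the set of neighbour indices, the neighbours are independent with law $P(\cdot\mid B^*)$. Let $\hat\pi$ be the mean of the $k+1$ labels. Lemma 1 and Hoeffding's inequality give, w.o.p.,

$$\hat\pi=\pi+O(\delta),\qquad \sum_{i=0}^k\|T_i\|\le Ck,\qquad \frac1k\sum_{i=0}^k(Y_i-\pi)T_i=\gamma+O(\delta).\tag{4}$$

Also $|\zeta_i|\le C\nu$ w.o.p. for every observation other than the anchor. For $i\ge1$ write

$$s_iX_i=s_iT_i+\xi_i\,w/\|w\|+\rho_iU_i,$$

so that $\xi_i=\sqrt r\,(\zeta_i+O(\nu^2))$ and $\rho_i=\sqrt r\,(1+O(\nu))$. Set $\xi_0=0$.

Let $G$ be the Gram matrix of the $k+1$ design points. Its entries $G_{0i}$, for $i\ge1$, are $O(r\nu)$. Therefore, w.o.p.,

$$\|G-rI\|\le C\big(kL+rk\nu^2+r\nu\sqrt k\big)\le C\delta r.\tag{5}$$

The same calculation applies to the vectors $W_i$ in $C_{Z_j}$ and proves the claim about their Gram matrix.

*Step 2: the likelihood equations.* Put $\alpha_i=(Y_i-S(\hat\eta_i))/\lambda$. The score equations give $\sum_i\alpha_i=0$ and $\hat b=\sum_i\alpha_is_iX_i$. Thus, for some scalar $a$,

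$$(G\alpha)_i+\chi_i(\alpha_i)+a=0,\qquad\sum_i\alpha_i=0,\tag{6}$$

where $\chi_i(x)=-S^{-1}(Y_i-\lambda x)$ is increasing.

When both labels occur, (6) has a unique solution $\alpha(G')$ for every positive semidefinite matrix $G'$ in place of $G$. Indeed, $G'$ is the Gram matrix of some penalized logistic problem. Subtract two such systems and take the inner product with the difference of their solutions. The intercepts cancel and the $\chi_i$ contribute nonnegative terms. Hence, if $G'\succeq rI/2$,

$$\|\alpha(G')-\alpha(G'')\|\le\frac2r\,\|(G'-G'')\alpha(G'')\|.\tag{7}$$

Substitution shows that $\alpha^\circ=\alpha(rI)$ has coordinates $\hat v(Y_i-\hat\pi)$, where $\hat v$ solves (2) with $\hat\pi$ in place of $\pi$. By (4),

$$\alpha_i^\circ=v(Y_i-\pi+O(\delta)).$$

By (7), every $G'$ within $C\delta r$ of $rI$ therefore satisfies

$$\|\alpha(G')\|\le Cv\sqrt k,\qquad\|\alpha(G')\|_1\le Cvk.\tag{8}$$

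Now put $e=(G-rI)\alpha$, and let $a^\circ$ be the intercept belonging to $\alpha^\circ$. The map $x\mapsto rx+\chi_i(x)$ has slope at least $r$. So $\alpha_i-\alpha_i^\circ$ has the sign of $a^\circ-a-e_i$, and absolute value at most $|a^\circ-a-e_i|/r$. These differences sum to zero, which forces $|a-a^\circ|\le\|e\|_\infty$. Hence

$$\|\alpha-\alpha^\circ\|_\infty\le2\|e\|_\infty/r.\tag{9}$$

*Step 3: decoupling one point.* Let $g_i$ be column $i$ of $G$ with its diagonal entry replaced by zero. Let $G^{(i)}$ be $G$ with the off-diagonal entries of row and column $i$ replaced by zero. Put $\alpha^{(i)}=\alpha(G^{(i)})$. We show that, w.o.p.,

$$|g_i^T\alpha^{(i)}|\le C\delta rv\qquad(0\le i\le k).\tag{10}$$

For every $i$, the components in $E$ contribute at most $CLkv$, by (8). For $i\ge1$, the components along $w$ contribute at most $Cr\nu v\sqrt k$. The remaining term is

$$\rho_i\,U_i^T\sum_{l\ne0,i}\alpha_l^{(i)}\rho_lU_l .$$

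The sum is independent of $U_i$ and has norm at most $Cv\sqrt{rk}$ w.o.p. This term is therefore also $O(r\nu v\sqrt k)$. By (1), this proves (10) for $i\ge1$.

For the anchor we need $|\xi^T\alpha^{(0)}|\le C\delta v\sqrt r$. This is more delicate, because the $\xi_i$ determine the selection of the neighbours. Define $G^*$ by

$$G^*_{00}=r,\qquad G^*_{0i}=0,\qquad G^*_{il}=T_i^TT_l+rU_i^TU_l\quad(i,l\ge1),$$

and put $\alpha^*=\alpha(G^*)$. Then $\|G^{(0)}-G^*-\xi\xi^T\|\le Cr\nu$, and (8) applies to $\alpha^*$.

Condition further on all the $(T_i,Y_i,U_i)$. This fixes $\alpha^*$. By Lemma 1, the variables $\zeta_i\mathbf 1\{|\zeta_i|\le C\nu\}$ are independent with means $\bar\zeta+O(\varepsilon\nu)$, for a common $\bar\zeta=O(\nu)$. Since $\sum_{i\ge1}\alpha_i^*=-\alpha_0^*$, Hoeffding's inequality and (1) give, w.o.p.,

$$\Big|\sum_{i\ge1}\alpha_i^*\zeta_i\Big|\le Cv\nu\big(\sqrt{kL}+k\varepsilon\big)\le C\delta v.$$

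Hence $|\xi^T\alpha^*|\le C\delta v\sqrt r$. Finally, $\|\xi\|\le C\nu\sqrt{rk}$, so (7) yields

$$|\xi^T\alpha^{(0)}|\le\Big(1+\frac{2\|\xi\|^2}r\Big)|\xi^T\alpha^*|+C\|\xi\|\,\nu v\sqrt k\le C\delta v\sqrt r .$$

This completes the proof of (10).

*Step 4: conclusion.* By (7),

$$\|\alpha-\alpha^{(i)}\|\le\frac2r\big(|g_i^T\alpha|+\|g_i\||\alpha_i|\big).$$

Since $\|g_i\|\le C\delta r$, we obtain from (10)

$$|g_i^T\alpha|\le C\delta rv+C\delta|g_i^T\alpha|+C\delta^2r|\alpha_i|.$$

Together with (5), this gives $\|e\|_\infty\le C\delta r(v+\|\alpha\|_\infty)$. Inserting this in (9) shows that

$$\alpha_i=v(Y_i-\pi+O(\delta))\qquad(0\le i\le k).$$

The anchor belongs to its own neighbourhood, so

$$S'(\hat a_j)=\lambda|\alpha_0|(1-\lambda|\alpha_0|)=\lambda v\,\kappa(Y_j)(1+O(\delta)).$$

These two formulas and (4) prove (3).

For a point of $N_j$, we have $|\hat b^TW_i|\le C|(G\alpha)_i|+CLkv\le Crv$. For any other point, $U_i$ is independent of $\hat b$ given the anchor, the marks and the $\zeta$'s. Hence, w.o.p.,

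$$|\hat b^TW_i|\le C\nu\sqrt r\,\|\hat b\|\le Cr\nu v\sqrt k\le Crv.$$

This proves the last assertion. ∎

For local least squares, the same proof applies with $\chi_i(x)=\lambda x-Y_i$, $v=1/(r+\lambda)$, $\kappa=1$ and $F_j=\hat b_j/(vk)$.

Let $\mathcal O$ be the group of orthogonal maps that fix $E$ pointwise. It preserves $P$ and the family $(C_z)$. Define the *coverage* of an observation $x$ by

$$D(x)=P\{z:x\in C_z\}.$$

By invariance, $D(x)$ depends only on the marks of $x$.

**Lemma 3.** *Let $F(z,\mathcal S)\in E^\perp$ be an $\mathcal O$-equivariant function of an anchor $z$ and a finite set $\mathcal S$ of observations. Suppose that it depends on $\mathcal S$ only through $\mathcal S\cap C_z$, and that $\|F\|^2\le A_0$. Put $\bar F=n^{-1}\sum_jF(Z_j,\{Z_i\}_{i\ne j})$. Then $\mathbb E\bar F=0$ and*

$$\mathbb E\|\bar F\|^2\le CA_0\,(q+\sup D).\tag{11}$$

*Suppose also that, for every $J\subset\mathcal S\cap C_z$, the projection of $F$ on the span of $w$ and $(W_i)_{i\in J}$ has squared norm at most $A_1(1+|J|)$. Then*

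$$\mathbb E\|\bar F\|^2\le C\big(A_0q+A_1\,n\,\mathbb ED(Z_1)^2\big).\tag{12}$$

**Proof.** The mean is an invariant vector of $E^\perp$, so it is zero.

Let $\mathcal S=\{Z_1,\dots,Z_{n-2}\}$. Outside an event of probability at most $4q$, neither of the last two observations lies in the ball of the other. Their terms are then $F(Z_{n-1},\mathcal S)$ and $F(Z_n,\mathcal S)$. By exchangeability,

$$\mathbb E\|\bar F\|^2\le\frac{A_0}n+8A_0q+\mathbb E\|\Gamma\|^2,\qquad\Gamma=\int F(z,\mathcal S)\,P(dz).$$

Condition on the marks of $\mathcal S$. Order its points so that $D_l=D(Z_l)$ is nonincreasing, and reveal their directions in this order. Let $M_l(z)$ be the conditional mean of $F(z,\mathcal S)$ after $l$ directions have been revealed. Put

$$\Delta_l=M_l-M_{l-1},\qquad m_l=\int\mathbb E\|M_l(z)-M_0(z)\|^2P(dz).$$

By invariance, $\int M_0\,dP=0$. We claim that

$$\mathbb E\Big\|\int\Delta_l\,dP\Big\|^2\le6D_l\,(m_l-m_{l-1}).\tag{13}$$

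Let $q_l(z)$ be the probability that $Z_l\in C_z$, given the marks. Then $\int q_l\,dP=D_l$, so the set $\mathcal A=\{q_l>1/2\}$ has measure at most $2D_l$. By Cauchy–Schwarz,

$$\Big\|\int_{\mathcal A}\Delta_l\,dP\Big\|^2\le2D_l\int_{\mathcal A}\|\Delta_l\|^2dP.$$

Now let $z\notin\mathcal A$ and condition on the first $l-1$ directions. The vector $\Delta_l(z)$ is centred, and it takes a constant value $\Delta^{\rm out}(z)$ when $Z_l\notin C_z$. That event has probability at least $1/2$, so $\|\Delta^{\rm out}(z)\|^2\le2\,\mathbb E\|\Delta_l(z)\|^2$. For each value of $Z_l$, the function $\Delta_l-\Delta^{\rm out}$ is supported on a set of anchors of measure at most $D_l$. Therefore

$$\mathbb E\Big\|\int_{\mathcal A^c}\Delta_l\,dP\Big\|^2\le\mathbb E\Big\|\int_{\mathcal A^c}(\Delta_l-\Delta^{\rm out})\,dP\Big\|^2\le3D_l\int_{\mathcal A^c}\mathbb E\|\Delta_l\|^2dP .$$

Combining the two regions proves (13). Martingale increments are orthogonal, so, given the marks,

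$$\mathbb E\|\Gamma\|^2\le6\sum_lD_l\,(m_l-m_{l-1}).\tag{14}$$

Since $m_{n-2}\le A_0$, this proves (11).

For (12), let $J$ be the set of those among the first $l$ points that lie in $C_z$. The vector $M_l(z)$ depends on the revealed points only through $J$. It is unchanged by every element of $\mathcal O$ that fixes $w$ and $(W_i)_{i\in J}$, so it lies in their span. Jensen's inequality gives $\|M_l(z)\|^2\le A_1(1+|J|)$.

When $J$ is empty, $M_l(z)$ equals a fixed vector of squared norm at most $A_1$. The variance is at most the second moment about that vector. Hence

$$\mathbb E\|M_l(z)-M_0(z)\|^2\le6A_1\,\mathbb E|J|,\qquad\text{so}\qquad m_l\le6A_1\sum_{i\le l}D_i .$$

Because the $D_l$ are nonincreasing, summation by parts bounds (14) by $36A_1\sum_lD_l^2$. Averaging over the marks proves (12). ∎

### 5.2 Proof of Theorem 1

Put $\bar\kappa=\mathbb E\kappa(Y)$ and $c_n=\lambda v^2k\bar\kappa$. Then $\hat\beta/c_n=(n\bar\kappa)^{-1}\sum_jF_j$. The statement on $\Pi\hat\beta$ follows from (3), for both kinds of rows.

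Write $i\sim j$ when $i\ne j$ and $H(\zeta_{ij})<q$, where $\zeta_{ij}$ is the cosine between $W_i$ and $W_j$. This symmetric graph is independent of the labels. Define

$$F_j^\circ=\frac{\kappa(Y_j)}k\sum_{i\sim j}(Y_i-\pi)W_i .$$

Since $\theta^\circ$ is constant, Lemma 1 gives $H(\theta(T,R))=(1+O(\delta))P(B)$ for each of our balls. Applied to $C_z$, this shows that $\sup D\le3q$, and that $i\sim j$ implies $Z_i\in C_{Z_j}$.

Applied to $B^*$, it shows that $N_j\setminus\{j\}$ and $\{i:i\sim j\}$ differ only at points with $|H(\zeta_{ij})-q|\le C\delta q$. Given the anchor, the $H(\zeta_{ij})$ are independent and uniform. So there are $O(\delta k)$ such points w.o.p. By (3) and the Gram bound in Lemma 2, w.o.p.,

$$\|\Pi^\perp F_j-F_j^\circ\|^2\le\frac{Cr}{k^2}\,(\delta^2k+\delta k+1)\le\frac{C\delta r}k.$$

Replace this difference by zero whenever the bound fails or $C_{Z_j}$ contains fewer than $k$ other points. The resulting statistic is local and equivariant, and w.o.p. no term is changed. Inequality (11), with $A_0=C\delta r/k$, yields

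$$\Big\|\frac1n\sum_j(\Pi^\perp F_j-F_j^\circ)\Big\|^2=O_P(\delta r/n).$$

Next,

$$\frac1n\sum_jF_j^\circ-\frac{\bar\kappa}n\sum_i(Y_i-\pi)W_i=\frac1n\sum_i(Y_i-\pi)B_iW_i,\qquad B_i=\frac1k\sum_{j\sim i}\kappa(Y_j)-\bar\kappa .$$

Given $Z_i$, the variable $B_i$ has mean $-\bar\kappa/n$ and variance at most $1/k$. For $i\ne l$, independence of the labels gives

$$\mathbb E\big[(Y_i-\pi)(Y_l-\pi)B_iB_l\mid W_1,\dots,W_n\big]=\frac{\mathbf 1\{i\sim l\}}{k^2}\,\mathrm{Cov}(Y,\kappa(Y))^2 .$$

The second moment of the difference above is therefore $O(r/(nk))$.

Replacing $\pi$ by $\bar Y$ costs $O_P(\sqrt r/n)$ in norm. This proves the expansion of $\Pi^\perp\hat\beta$. Under the original law and given the labels, $\|\Pi^\perp\hat\beta_0\|^2$ is distributed as $\bar Y(1-\bar Y)\sigma^2\chi_d^2/n$. The formula for $\tan^2\vartheta$ follows. ∎

### 5.3 Proof of Theorem 2

Put $\bar F=n^{-1}\sum_jF_j$. By (3), $\|\Pi\bar F\|\asymp1$ w.o.p., so it suffices to study $\Pi^\perp\bar F$.

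*Upper bound.* Nelson's hypercontractive inequality [15] implies that standard normal variables $N_1,N_2$ with correlation $\varrho\in[0,1]$ satisfy

$$P(N_1>x,\ N_2>x)\le\bar\Phi(x)^{2/(1+\varrho)}.$$

For standard normal $V$, the expectation $\mathbb E\bar\Phi(\tau+V/\sqrt2)^2$ is this probability with $x=\tau\sqrt{2/3}$ and $\varrho=1/3$. The coverage $D$ is the average of $H(\theta(T,R))$ over the marks of the anchor. Jensen's inequality and Lemma 1 thus give

$$\mathbb ED(Z_1)^2\le Cq^{3/2}.$$

By Lemma 2, w.o.p. the projection of $\Pi^\perp F_j$ on the span of $W_j$ and $(W_i)_{i\in J}$, for any set $J$ of points in $C_{Z_j}$, has squared norm at most

$$\frac2r\sum_{i\in J\cup\{j\}}(F_j^TW_i)^2\le\frac{Cr}{k^2}\,(1+|J|).$$

Also $\|\Pi^\perp F_j\|^2\le Cr/k$. As before, set the statistic to zero when one of these bounds fails or the ball contains fewer than $k$ other points. By (12), the average of the truncated statistics has second moment at most

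$$C\Big(\frac rn+\frac{rnq^{3/2}}{k^2}\Big)\le\frac{Cr}{\sqrt{nk}}.\tag{15}$$

This proves the upper bound.

*Lower bound.* Let $d_i=\#\{j:i\in N_j\}$. Collecting terms in (3) gives, w.o.p.,

$$\Pi^\perp\bar F=\sum_i(2Y_i-1)\,u_iW_i,\qquad u_i\asymp\frac{d_i}{nk},\qquad\sum_iu_i\le C.\tag{16}$$

All contributions of one observation have the same sign, so they cannot cancel.

Define $\tau_0$ by $\bar\Phi(\tau_0\sqrt{2/3})=q/2$. Then $1\le\tau_0\le C\sqrt L$. The hubs are

$$I=\{i:V_i\le-\tau_0/\sqrt2\}.$$

For a ball of probability $q/2$, Lemma 1 gives $\tau=\tau_0+o(1/\tau_0)$. A given hub therefore lies in that ball around an independent anchor with probability at least $c\bar\Phi(\tau_0/2)$. W.o.p. each such ball is contained in the corresponding $B^*$.

Both $\bar\Phi(\tau_0/2)$ and $\bar\Phi(\tau_0/\sqrt2)$ exceed $q/2$. Chernoff's inequality gives, w.o.p.,

$$|I|\asymp n\bar\Phi(\tau_0/\sqrt2),\qquad d_i\ge cn\bar\Phi(\tau_0/2)\quad(i\in I).$$

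We test (16) against $\Xi=\sum_{i\in I}(2Y_i-1)W_i$. Given the marks, $\|\Xi\|^2$ has mean at most $2r|I|$ and variance at most $Cr^2|I|^2/p$. So $\|\Xi\|\le2\sqrt{r|I|}$ with probability tending to one.

Let $\Xi_i$ be $\Xi$ with its $i$-th term removed, if there is one. Given the marks, it is independent of the direction of $W_i$. Hence, with probability tending to one, $|W_i^T\Xi_i|\le Cr\nu\sqrt{|I|}$ for every $i$. It follows that

$$\bar F^T\Xi\ge\frac{c\,r|I|\,\bar\Phi(\tau_0/2)}k-Cr\nu\sqrt{|I|},$$

and therefore

$$\|\Pi^\perp\bar F\|\ge\frac{c\sqrt{r|I|}\;\bar\Phi(\tau_0/2)}k-C\nu\sqrt r .$$

Mills' ratio gives

$$\bar\Phi(\tau_0/\sqrt2)\,\bar\Phi(\tau_0/2)^2\asymp\tau_0^{-3}e^{-\tau_0^2/2}\asymp\tau_0^{-3/2}q^{3/2}.$$

Consequently

$$\|\Pi^\perp\bar F\|\ge\sqrt r\,\Big(cL^{-3/8}(nk)^{-1/4}-C\sqrt{L/p}\Big).$$

If $nk\le p^2/L^4$, the first term in the bracket is at least $cL^{5/8}/\sqrt p$ and dominates the second. This proves the lower bound. ∎

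### 5.4 Proof of Corollary 1

W.o.p., all squared distances within a group equal $2r+O(r\nu)$. Between groups $g$ and $h$, they equal

$$2r+\|z_g-z_h\|^2+O\big(r\nu+\sqrt L\,\|z_g-z_h\|\big).$$

By the separation assumption, every neighbourhood lies in one group.

The local fits are translation invariant. Hence $\hat\beta$ is proportional to $\sum_gv_g^2\bar F_g$, where $v_g$ and $\bar F_g$ are computed within group $g$. By the remark after (2), the $v_g$ are within constant factors of one another. By (3), $\beta^T\bar F_g\ge c$ for all $g$ w.o.p.

The truncated vectors $\Pi^\perp\bar F_g$ are independent and centred. By (15), each has second moment at most $Cr\sqrt{M/(nk)}$. Averaging over the groups divides this bound by $M$, up to a constant, which gives $Cr/\sqrt{nkM}$. ∎
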